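# A Sharp Bound on How Much a Fairness Audit Can Depend on the Auditing Features

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An audit of a black box classifier compares the outcomes of two protected groups after rebalancing them on a list of auditing features. The multi-differential fairness framework [11] leaves this list to the auditor. The empty list measures disparate impact, and the list of all the classifier's unprotected inputs measures disparate treatment. With $n$ candidate features there are $2^n$ possible audits, and by Simpson's paradox they can disagree even on the sign of the disparity.

This matters to anyone who contests a decision. A defendant can answer an adverse audit by adding controls that explain the disparity away. The plaintiff can then add controls that bring it back. How long can this last? Which collections of $2^n$ verdicts can occur? When do all auditors agree?

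We answer the first question with a sharp inequality. Suppose that outcomes are binary and that the likelihood ratio between the two groups' feature distributions lies in $[e^{-\Delta},e^{\Delta}]$. Along any increasing sequence of feature lists, the absolute changes in the rebalanced disparity add up to at most

$$\frac{1-e^{-\Delta}}{2}\Big(1+\ln\frac{1+e^{\Delta}}{2}\Big),$$

which is roughly $\Delta/2$. The bound holds for every classifier and every number of features, and it cannot be lowered. All the reversals in a dispute draw on one budget, set by what the features leak about the protected attribute.

For small effects, this budget is the only constraint. Fix the outcome rate and the bounds on the likelihood ratio, and prescribe $2^n$ verdicts that stay under the corresponding budget, by a fixed margin, along every increasing sequence. If the verdicts lie in a small enough interval, whose length does not depend on $n$, then a single distribution produces all of them exactly. The construction uses features with very many values.

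Finally, exact agreement is rigid. The ratio of the two groups' outcome rates is the same on every conjunction of interval conditions only if the features split into two independent blocks. One block carries the protected attribute and the other drives the outcome.

**Related Work** Three lines of work are closest to ours. First, sensitivity analysis bounds the difference between *two* nested adjustments [5, 7, 8]. The Cauchy–Schwarz argument behind [4] can be summed along a sequence, but in our setting it gives order $e^{\Delta/2}$ where the truth is about $\Delta/2$. Arbitrarily long sequences of sign reversals were known to exist [12, 18]. Extreme bounds and specification curves report estimates across many sets of controls [14, 20, 16], and [6, 15] study randomly chosen controls. We know of no earlier sharp bound on the total size of the reversals, nor of a converse covering all subsets.

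Secondly, we borrow tools. The upper bound uses Burkholder's method, and logarithmic estimates of this kind are familiar for martingale transforms [3, 17]. We claim the application and the converse as new, not the method. The variation norm is that of Aumann and Shapley [1]. The converse uses secret sharing [13], which is known to realize arbitrary monotone information profiles [9]. Brooks, Frankel and Kamenica [2] show that conditions along chains do not in general suffice to realize prescribed belief *distributions* on a partial order. We show that they do suffice for small fluctuations of one average.

Thirdly, Geiger and Heckerman [10] studied two variables that are independent given every subset of the others. For strictly positive binary distributions and for regular Gaussians, they proved that the two variables lie in independent blocks. We remove positivity from the binary result and give a version for arbitrary real features. The factorization step is standard in algebraic complexity [19].

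**Contributions** We prove the following.

- For binary outcomes, we find the exact supremum of the total revision of an audit, given the outcome rate and bounds on the balancing weights (Theorem 3.1).
- We prove a converse over all $2^n$ feature sets, with unrestricted finite alphabets. It is sharp for small effects, exact in a symmetric case, and within constant factors for rates bounded away from 0 and 1 (Theorem 3.2).
- We extend the small-effect converse to every averaged disparity measure that one added feature can move in either direction (Theorem 3.3).
- We characterize exact agreement on all conjunctions, with no overlap or positivity assumption (Theorem 3.4).

## 2 Auditing Features and Verdict Tables

### 2.1 Preliminary

**Notations** An individual has real features $X=(X_1,\dots,X_n)$, a protected attribute $A\in\{0,1\}$ and a classifier outcome $Y\in\{0,1\}$. Both groups have positive probability. Let $P$ and $Q$ be the laws of $(X,Y)$ given $A=1$ and $A=0$. Put $y=P(Y=1)$ and $y_0=Q(Y=1)$. For $T\subseteq[n]$, write $X_T=(X_i)_{i\in T}$. A *chain* is a sequence $T_0\subseteq\dots\subseteq T_K$.

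**Assumptions** Except in Section 3.3, we use the common support condition of [11].

**Assumption 1.** *The laws of $X$ under $P$ and $Q$ are mutually absolutely continuous.*

The balancing weight is $w=dQ_X/dP_X$. The *imbalance* of the data is $\Delta=\operatorname{ess\,sup}|\ln w|$, the two-sided max-divergence between the feature distributions.

### 2.2 Verdict Tables

An auditor who uses the features $T$ works with $w_T=E_P[w\mid X_T]$ and $q_T=E_P[Y\mid X_T]$.

**Definition 2.1.** *(Verdict Table) The verdict table lists the rebalanced outcome rates*

$$\psi(T)=E_P[w_TY]=E_Q[q_T],\qquad T\subseteq[n].$$

The auditor reports $\psi(T)-y_0$ or $\ln(\psi(T)/y_0)$. Since $y_0$ does not depend on $T$, the table holds all the dependence on the auditor. Note that $\psi(\emptyset)=y$. The *variation* of a set function $\theta$ is the seminorm

$$\|\theta\|=\max_{\emptyset=T_0\subseteq\dots\subseteq T_K=[n]}\ \sum_{k}|\theta(T_k)-\theta(T_{k-1})|.$$

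**Sub-populations** New features can raise the verdict in one sub-population and lower it in another. The next quantity counts both changes.

**Definition 2.2.** *(Revision) For $T\subseteq T'$,*

$$R(T,T')=E_Q\big|E_Q[q_{T'}\mid X_T]-q_T\big|=E_P\big|\mathrm{Cov}_P(w_{T'},q_{T'}\mid X_T)\big|.$$

The two expressions agree by Bayes' rule. If a sub-population $S$ is determined by $X_T$, its rebalanced rate $E_Q[q_T\mid S]$ changes by at most $R(T,T')/Q(S)$ when $T$ is replaced by $T'$. In particular, $|\psi(T')-\psi(T)|\le R(T,T')$.

## 3 Dependence of the Verdict on the Auditor

### 3.1 Total Revision

For $x\in[0,1]$, put $\bar x=\min(x,1-x)$. Define on the unit square

$$G(b,q)=m(1-M)+\frac m2\ln\frac Mm,\qquad m=\min(\bar b,\bar q),\quad M=\max(\bar b,\bar q),\tag{1}$$

with $G=0$ when $m=0$. For $0<\ell<1<u$, put

$$\beta=\frac{1-\ell}{u-\ell},\qquad V=(u-\ell)\,G(\beta,y).\tag{2}$$

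**Theorem 3.1.** *(Total Revision) Under Assumption 1, every chain satisfies*

$$\sum_k R(T_{k-1},T_k)\le\int_0^\infty G\big(P(w>t),y\big)\,dt\le\frac12\big(1+\sqrt{\mathrm{KL}}\big)^2,\tag{3}$$

*where $\mathrm{KL}=E_P[w\ln w]$. If $\ell\le w\le u$, the sum is at most $V$, and so $\|\psi\|\le V$.*

*For every $\ell,u$ and $y\in(0,1)$, the supremum of $\|\psi\|$ over all $n$ and all such distributions equals $V$, even with binary features.*

To see where the logarithm comes from, note that $(w_T,q_T)$ is a martingale under $P$ along a chain. The verdict moves only when the two coordinates move together. Keeping $q_T$ oscillating for most of the reference group forces its weight to grow geometrically, and the weight cannot pass $u$.

The function $G(\beta,\cdot)$ is largest at $1/2$. With $\ell=e^{-\Delta}$ and $u=e^\Delta$ we have $\beta=1/(1+e^\Delta)$, so for every $y$

$$\|\psi\|\le\frac{1-e^{-\Delta}}{2}\Big(1+\ln\frac{1+e^{\Delta}}{2}\Big)\le\min\Big\{\Delta,\frac{1+\Delta}2\Big\}.\tag{4}$$

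### 3.2 Attainable Tables

Theorem 3.1 looks at one chain at a time. A table has to satisfy $n!$ overlapping chains with the same distribution, so one might expect further constraints. For small effects there are none.

Call a set function $\psi$ *$(\ell,u)$-attainable* if it is the verdict table of a distribution with $n$ finite-valued features and $\ell\le w\le u$.

**Theorem 3.2.** *(Converse) Let $0<\ell<1<u$ and $y\in(0,1)$, and consider set functions with $\psi(\emptyset)=y$.*

*(a) For every $v<V$ there is $\epsilon>0$, depending only on $\ell,u,y,v$, such that for all $n$, every $\psi$ with $\|\psi\|\le v$ and $\max_T|\psi(T)-y|\le\epsilon$ is $(\ell,u)$-attainable.*

*(b) If $y=1/2$ and $\ell+u=2$, then $\psi$ is $(\ell,u)$-attainable if and only if $\|\psi\|\le V=(u-\ell)/4$.*

*(c) If $\psi$ takes values in $[\kappa,1-\kappa]$ with $0<\kappa\le1/2$, then it is a verdict table. The infimum $\Delta^*$ of the imbalances that produce it satisfies*

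$$\|\psi\|\le\Delta^*\le4\|\psi\|/\kappa^2 .$$

The constructions leave the law of $Y$ given $X$ under $Q$ free. Taking it equal to the law under $P$ gives a randomized classifier that never reads $A$, with $y_0=\psi([n])$.

**Other Disparity Measures** Part (a) is an instance of a general threshold. Let $\mathcal D\subseteq\mathbb R^d$ be convex, $\pi\in\mathcal D$ and $f:\mathcal D\to\mathbb R$. Call $\theta$ *$f$-attainable* if

$$\theta(T)=Ef\big(E[Z\mid X_T]\big)-f(\pi)\quad\text{for all }T$$

for some finite-valued features and some finite-valued $Z\in\mathcal D$ with mean $\pi$. Taking $Z$ to be the conditional law of $(A,Y)$ given $X$ puts the adjusted average treatment effect and the expected conditional covariance in this form.

The *gains* of a finite martingale $\pi=Z_0,\dots,Z_K$ in $\mathcal D$ are $c_k=Ef(Z_k)-Ef(Z_{k-1})$. Call the martingale *closed* if $\sum_k c_k=0$. Let $C_f\in[0,\infty]$ be the supremum of $\sum_k|c_k|$ over closed martingales.

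**Theorem 3.3.** *(General Threshold) Suppose that some one-step martingale has positive gain and another has negative gain. For every finite $v\ge0$ with $v\ne C_f$ there is $\epsilon>0$ such that the following holds for all $n$ and all $\theta$ with $\theta(\emptyset)=0$ and $\max_T|\theta(T)|\le\epsilon$.*

*(a) If $\|\theta\|\le v<C_f$, then $\theta$ is $f$-attainable.*

*(b) If $\|\theta\|\ge v>C_f$, then $\theta$ is not $f$-attainable.*

**Limitations** The features built for Theorems 3.2 and 3.3 may carry a number of bits exponential in $n$. We do not characterize the tables attainable with small alphabets. For large effects outside the symmetric case, we obtain only the constant-factor statement (c).

### 3.3 Verdicts That No Auditor Can Change

Definition 2.2 of [11] compares unweighted outcome rates inside each sub-population. We now ask when this comparison gives the same answer on every conjunction. A *box* is a product of $n$ intervals. Assumption 1 is not needed here.

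**Theorem 3.4.** *(Rigidity) Let $r>0$. The following are equivalent.*

*(i) $P(Y=1\mid X\in S)=r\,Q(Y=1\mid X\in S)$ for every box $S$ that has positive probability in both groups.*

*(ii) There are a partition $[n]=I\sqcup J$, with empty parts allowed, and a function $g$ such that $(A,X_I)$ is independent of $X_J$ and $\Pr[Y=1\mid A,X]=r^A g(X_J)$ almost surely.*

For $r=1$, condition (ii) says that $(A,X_I)$ is independent of $(Y,X_J)$. For binary features, boxes are exactly the events $X_T=x_T$. Hence, **for any distribution of binary variables, $A$ and $Y$ are independent given every subset of the features if and only if they lie in independent blocks.** This is the binary theorem of [10] without its positivity hypothesis.

Two examples mark the limits of the result.

- *Conditioning on single values is not enough for ternary features.* Let $X$ be uniform on $\{-1,0,1\}$. Given $X$, let $A$ and $Y$ be independent with means $1/2+X/4$ and $(1+X^2)/3$. They are also marginally independent, yet both depend on $X$.
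- *There is no dimension-free approximate version.* Let $A,X_1,\dots,X_n,Y$ be a Markov chain of uniform bits with flip probability $1/4$. The ratio in (i) is $1+O(2^{-n})$ on every box, yet every split separates two bits with correlation $1/2$.

## 4 Consequences for Audits

### 4.1 Contested Audits

Throughout this subsection, $\ell\le w\le u$ and $0<y<1$ are fixed.

**Number of Reversals** Suppose that every verdict on a chain has margin $|\psi(T)-y_0|\ge\epsilon$. Then the sign changes at most $V/(2\epsilon)$ times.

Conversely, fix $v<V$ and let $\epsilon$ be small. Every pattern $\sigma:2^{[n]}\to\{\pm1\}$ with at most $v/(2\epsilon)$ sign changes on each chain occurs with margin $\epsilon$. Indeed, apply Theorem 3.2(a) to $\psi=y_0+\epsilon\sigma$, where $y_0=y-\epsilon\sigma(\emptyset)$.

**Stable Feature Lists** For every integer $s\ge1$ and every $\epsilon>0$, some list $T$ with $|T|\le sV/\epsilon$ has $R(T,T')\le\epsilon$ whenever $T'$ adds at most $s$ features. To find it, start from $\emptyset$ and accept any such addition whose revision exceeds $\epsilon$. By Theorem 3.1, at most $V/\epsilon$ additions are accepted.

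The constant $V$ is optimal as $\epsilon\to0$. Take $\epsilon'$ slightly above $\epsilon$, $N=\lfloor v/\epsilon'\rfloor$ and $n\ge sN$. Apply Theorem 3.2(a) to

$$\psi(T)=y+\epsilon'\big(\min\{\lfloor|T|/s\rfloor,N\}\bmod 2\big).$$

No list with fewer than $sN$ features is stable.

**Unfairness Explained Away** Let $\gamma(T)=E_Q|q_T-Q(Y=1\mid X_T)|$. This adds up, over the two directions of harm, the largest mass-weighted violation among all sub-populations determined by $X_T$. Conditional Jensen gives $\gamma(T)\le\gamma(T')+R(T,T')$ for $T\subseteq T'$. The decreases of $\gamma$ along a chain therefore total at most $V$, even if the plaintiff names new sub-populations at every step.

**Average Treatment Effects** Suppose instead that $\eta\le\Pr[A=1\mid X]\le1-\eta$, and let

$$\tau(T)=E\big[\Pr(Y=1\mid A=1,X_T)-\Pr(Y=1\mid A=0,X_T)\big].$$

Section 5.1 derives from Theorem 3.1 that

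$$\|\tau\|\le\tfrac12\big(1+\ln(1/\eta)\big).\tag{5}$$

### 4.2 Illustration: COMPAS

Table 2 of [11] reports high-risk rates $y=0.14$ and $y_0=0.05$. Suppose, purely for illustration, that the weight on the full pool of candidate features lies in $[1/3,3]$. Then $\beta=1/4$ and $V\approx0.388$. Removing the gap of $0.09$, or restoring it, uses $0.09$ of this budget. At most four such swings can occur along a chain, however large the pool.

## 5 Appendix

### 5.1 Analysis of the Total Revision

**Lemma 5.1.** *The function $G$ is continuous and nonnegative. Both $G(b,q)+bq$ and $G(b,q)-bq$ are concave on $[0,1]^2$, and hence so is $G$.*

*Proof.* Continuity and nonnegativity follow from (1). The symmetries of the square preserve $G$ and send $bq$ to $\pm bq$ plus an affine function. It therefore suffices to compute on the triangle $0<b<q<1/2$, where $G=b(1-q)+\frac b2\ln\frac qb$. There,

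$$G_b=\frac12-q+\frac12\ln\frac qb,\qquad G_q=\frac b{2q}-b .$$

We have $G_q=0$ on $q=1/2$ and $G_b=G_q$ on $b=q$. The normal derivative thus vanishes on both mirror lines, so $G$ is $C^1$ on the open square. Next,

$$G_{bb}=-\frac1{2b},\qquad G_{qq}=-\frac b{2q^2},\qquad G_{bq}=\frac1{2q}-1\ge0 .$$

Hence $(G_{bq}\pm1)^2\le1/(4q^2)=G_{bb}G_{qq}$, and both Hessians are negative semidefinite. Along any interior segment not contained in a mirror line, the derivative of $G\pm bq$ is continuous and piecewise nonincreasing, hence nonincreasing. Continuity extends concavity to all segments. ∎

**Upper bounds in Theorem 3.1** We may assume $T_0=\emptyset$. Expectations are under $P$. Write $\mathcal F_k=\sigma(X_{T_k})$ and $q_k=q_{T_k}$. Let $\sigma_k$ be the sign of $\mathrm{Cov}(w_{T_k},q_k\mid\mathcal F_{k-1})$, and put $H=\sum_k\sigma_k(q_k-q_{k-1})$. Since $H$ is bounded, Fubini's theorem gives

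$$\sum_kR(T_{k-1},T_k)=E[wH]=\int_0^\infty E\big[\mathbb 1_{\{w>t\}}H\big]\,dt .\tag{6}$$

Fix $t$ and let $b_k=P(w>t\mid\mathcal F_k)$. Conditional Jensen, applied to the two concave functions of Lemma 5.1, gives

$$|\mathrm{Cov}(b_k,q_k\mid\mathcal F_{k-1})|\le G(b_{k-1},q_{k-1})-E[G(b_k,q_k)\mid\mathcal F_{k-1}].$$

The integrand in (6) equals $\sum_kE[\sigma_k\mathrm{Cov}(b_k,q_k\mid\mathcal F_{k-1})]$. By telescoping, it is at most $G(P(w>t),y)$. This proves the first inequality in (3).

If $\ell\le w\le u$, then $G(P(w>t),y)$ vanishes outside $[\ell,u]$, and $P(w>t)$ has average $\beta$ on that interval. Concavity bounds the integral by $V$.

For the second inequality in (3), concavity and symmetry in $q$ give

$$G(s,y)\le G(s,\tfrac12)=\frac{\bar s}2\Big(1+\ln\frac1{2\bar s}\Big)\le\frac s2\Big(1+\ln\frac1s\Big),\tag{7}$$

where the last step uses that $s(1+\ln(1/s))$ increases on $[0,1]$. Put $S(t)=P(w>t)$, so that $\int S=1$. For $a>0$, put $g(t)=\min(1,t^{-1-a})$. We have

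$$S\ln\frac1S\le S\ln\frac1g+g-S,\qquad\int_1^\infty S(t)\ln t\,dt\le E[w\ln w-w+1]=\mathrm{KL}.$$

Thus $\int S\ln(1/S)\le(1+a)\mathrm{KL}+1/a$. Optimizing over $a$ and using (7) completes the proof of (3). ∎

**Proof of (5)** Let $p_a=\Pr[A=a]$. Apply the upper bound with group $a$ in place of $P$ and the whole population in place of $Q$. The weight lies in $[p_a,p_a/\eta]$. If $p_a=\eta$ for either group, then $A$ is independent of $X$ and $\tau$ is constant. Otherwise, by (2) and (7), the term of $\tau$ for group $a$ has variation at most

$$\frac{p_{1-a}}2\Big(1+\ln\frac{p_a}{\eta\,p_{1-a}}\Big).$$

Add the two bounds and use $(p_0-p_1)\ln(p_1/p_0)\le0$. ∎

**Lemma 5.2.** *Let $\mathcal D=[0,1]^2$, $f(b,q)=bq$ and $\pi=(\beta,y)\in(0,1)^2$. There are closed martingales, branching in at most two ways at each step, whose $\sum_k|c_k|$ is arbitrarily close to $G(\beta,y)$.*

*Proof.* By symmetry, assume $\beta\le y\le1/2$. In the first two phases there is one live state, and all other states have $b=0$ and stay fixed. So $E[bq]$ equals $\beta$ times the live value of $q$.

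1. Move to $(\beta/(2y),1/2)$ with probability $2y$, and otherwise to $(0,0)$. The gain is $\beta(1/2-y)$.

2. Fix an integer $N$ and put $h=\frac12\tanh\frac{\ln(y/\beta)}{2N}$. Repeat the following pair of steps $N$ times.
   - From $(b,\frac12)$, move to $((1+2h)b,\frac12+h)$ with probability $1/(1+2h)$, and otherwise to $(0,0)$.
   - From $(b',\frac12+h)$, move to $(b'/(1-2h),\frac12)$ with probability $1-2h$, and otherwise to $(0,1)$.

   The gains are $\beta h$ and $-\beta h$. Since $\big(\frac{1+2h}{1-2h}\big)^N=y/\beta$, the live state ends at $(\frac12,\frac12)$, with probability $2\beta$.

3. On the live state, toss a coin with heads probability $y$. At the next step, heads moves to $(0,0)$ or $(1,1)$ with equal probabilities. At the step after, tails moves to $(0,1)$ or $(1,0)$ with equal probabilities. The gains are $\beta y/2$ and $-\beta(1-y)/2$.

Every step preserves the mean, and the gains sum to zero. Their absolute values sum to $\beta(1-y)+2N\beta h$, which tends to $G(\beta,y)$ as $N\to\infty$. ∎

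**From martingales to audits** Let $Z\in[0,1]^2$ have mean $(\beta,y)$, and let $X$ be features on the same space. Write $(b_T,q_T)=E[Z\mid X_T]$. Take $P_X$ to be the law of $X$, and set

$$P(Y=1\mid X)=q_{[n]},\qquad w=\ell+(u-\ell)b_{[n]}.$$

Then $E_Pw=1$ and $\ell\le w\le u$, so $dQ_X=w\,dP_X$ defines the other group. The resulting table is

$$\psi(T)=y+(u-\ell)\big(E[b_Tq_T]-\beta y\big).\tag{8}$$

**Sharpness in Theorem 3.1** Let $Z$ be the endpoint of a martingale from Lemma 5.2, and let the bit $X_k$ record the branch taken at step $k$. By (8), the chain $T_k=\{1,\dots,k\}$ gives $\|\psi\|\ge(u-\ell)\sum_k|c_k|$, which approaches $V$. ∎

### 5.2 Analysis of Attainable Tables

We use two standard facts, from [1] and [13].

**Lemma 5.3.** *If $\theta(\emptyset)=0$, then $\theta=U-D$, where $U$ and $D$ are nondecreasing, vanish at $\emptyset$, and satisfy $U([n])+D([n])=\|\theta\|$.*

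*Proof.* Over chains from $\emptyset$ to $T$, let $U(T)$ be the largest total increase of $\theta$ and $D(T)$ the largest total decrease. On every such chain the two totals differ by $\theta(T)$, so one chain maximizes both. Extending chains shows monotonicity. ∎

**Lemma 5.4.** *Let $\xi_1,\dots,\xi_N$ be finite-valued random variables. Let $\mathcal A_1,\dots,\mathcal A_N$ be upward-closed families of nonempty subsets of $[n]$. On an extended probability space there are finite-valued features such that, for every $T$ and every integrable $Z$ on the original space,*

$$E[Z\mid X_T]=E[Z\mid\xi_j:\ T\in\mathcal A_j].$$

*Proof.* Encode $\xi_j$ in a finite cyclic group. For each $j$ and each $F\in\mathcal A_j$, use fresh randomness to draw shares indexed by $i\in F$, uniformly subject to having sum $\xi_j$. Let $X_i$ list all shares with index $i$.

If $F\not\subseteq T$, the shares of $(j,F)$ visible in $X_T$ are independent uniform noise. If $F\subseteq T$, they amount to $\xi_j$ together with independent noise. Finally, $T$ contains a member of $\mathcal A_j$ exactly when $T\in\mathcal A_j$. ∎

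**Proof of Theorem 3.3** Let $\mathcal K$ be the set of $f$-attainable tables on $[n]$. It contains $0$.

*Step 1: $\mathcal K$ is convex.* Choose one of finitely many constructions at random and append its index to every feature. For $T\ne\emptyset$ the tables are averaged. At $\emptyset$ they all vanish.

*Step 2: spreading a martingale over all subsets.* Take a finite martingale with gains $c_1,\dots,c_K$. Let $1\ge\phi_1\ge\dots\ge\phi_K\ge0$ be nondecreasing set functions that vanish at $\emptyset$. We claim that

$$\sum_kc_k\phi_k\in\mathcal K.\tag{9}$$

Suppose first that the $\phi_k$ take values in $\{0,1\}$. Apply Lemma 5.4 with $\xi_k$ the history up to step $k$ and $\mathcal A_k=\{\phi_k=1\}$. Then $E[Z_K\mid X_T]=Z_j$ with $j=\sum_k\phi_k(T)$, which gives (9). In general, $\phi_k=\int_0^1\mathbb 1_{\{\phi_k>t\}}\,dt$. Only finitely many families of level sets occur, so Step 1 gives the claim.

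*Step 3: $\mathcal K$ contains a ball.* By letting a one-step martingale stay put with some probability, we obtain one-step gains $\rho$ and $-\rho$ for some $\rho>0$. Let $\theta(\emptyset)=0$ and $\|\theta\|\le\rho$, and write $\theta=U-D$ as in Lemma 5.3. By (9), both $\rho U/U([n])$ and $-\rho D/D([n])$ lie in $\mathcal K$; we omit either one if its denominator is zero. The table $\theta$ is a convex combination of these and $0$, so $\theta\in\mathcal K$.

*Step 4: proof of (a).* Fix a closed martingale with $K$ steps and $\sum_k|c_k|=2L>v$. Its positive gains total $L$ and its negative gains total $-L$. Fix $\lambda\in(0,1/2]$ with $v/(1-\lambda)<2L$. Choose $\epsilon>0$ so that

$$\frac v{1-\lambda}+2\epsilon\le2L,\qquad4K\epsilon\le\lambda\rho .$$

None of these choices depends on $n$.

Write $\theta'=\theta/(1-\lambda)=U-D$ as in Lemma 5.3. Then $|U-D|\le2\epsilon$ everywhere, and the first condition on $\epsilon$ gives $U,D\le L$. Set

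$$\phi_k=\begin{cases}(U-2k\epsilon)^+/L&\text{if }c_k\ge0,\\ (D-2k\epsilon)^+/L&\text{if }c_k<0.\end{cases}$$

Because $|U-D|\le2\epsilon$, the growing offsets ensure $\phi_k\ge\phi_{k+1}$. Hence $\theta''=\sum_kc_k\phi_k$ lies in $\mathcal K$. The remainder is

$$\theta'-\theta''=\sum_{c_k\ge0}\frac{c_k}L\min(U,2k\epsilon)-\sum_{c_k<0}\frac{|c_k|}L\min(D,2k\epsilon).$$

Each sum is nondecreasing, vanishes at $\emptyset$ and is at most $2K\epsilon$. So $\|\theta'-\theta''\|\le4K\epsilon\le\lambda\rho$. By Step 3, $\frac{1-\lambda}\lambda(\theta'-\theta'')\in\mathcal K$. By Step 1,

$$\theta=(1-\lambda)\theta''+\lambda\cdot\tfrac{1-\lambda}{\lambda}(\theta'-\theta'')\in\mathcal K.$$

*Step 5: proof of (b).* Suppose that $\theta\in\mathcal K$. A chain attaining $\|\theta\|$ gives a martingale with $\sum_k|c_k|\ge v$ and net gain $c$, where $|c|\le\epsilon$. Toss an initial coin. With probability $\rho/(\rho+|c|)$, run this martingale. Otherwise wait, and at one additional final step run the one-step martingale whose gain $\pm\rho$ has sign opposite to $c$. The result is closed, and its total absolute gain is at least $v\rho/(\rho+\epsilon)$. For small $\epsilon$ this exceeds $C_f$, a contradiction. ∎

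**Proof of Theorem 3.2(a) and (b)** Take $f(b,q)=bq$ on the square, with $\pi=(\beta,y)$. For a uniform sign $\sigma$, the step to $(\beta+\sigma\bar\beta,\ y\pm\sigma\bar y)$ has gain $\pm\bar\beta\bar y$. Lemma 5.2 gives $C_f\ge G(\beta,y)$. Part (a) follows from (8) and Theorem 3.3(a), applied to $(\psi-y)/(u-\ell)$.

In (b) we have $\beta=y=1/2$, so Step 3 applies with $\rho=1/4=G(\frac12,\frac12)$. Necessity is Theorem 3.1. ∎

**Proof of Theorem 3.2(c)** The lower bound is (4). Let $v=\|\psi\|$. If $v=0$, take $w=1$. Otherwise put

$$s=\min\{2v/\kappa,\ 1-\kappa/2\},\qquad\chi=y+(\psi-y)/s.$$

If $s=2v/\kappa$, then $|\chi-y|\le\kappa/2$. If $s=1-\kappa/2$, then $|\chi-\psi|\le\kappa/2$. In both cases $\chi$ takes values in $[\kappa/2,1-\kappa/2]$, where the logit function is $(3/\kappa)$-Lipschitz. Lemma 5.3 gives

$$\operatorname{logit}\chi-\operatorname{logit}y=U-D,\qquad U,D\le\Lambda:=\frac{3v}{\kappa s}.$$

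Under $P$, let $Y$ have mean $y$ and let $\zeta$ be an independent standard exponential variable. Define

$$B_T=\{Y=0,\ \zeta>U(T)\}\cup\{Y=1,\ \zeta>D(T)\}.$$

These events decrease as $T$ grows. Apply Lemma 5.4 to the indicators of $B_F$ for $F\ne\emptyset$, each with the family $\{T:T\supseteq F\}$. The event that all indicators revealed by $X_T$ equal one is $B_T$. On that event,

$$q_T=\frac{ye^{-D(T)}}{ye^{-D(T)}+(1-y)e^{-U(T)}}=\chi(T).$$

The event $B=B_{[n]}$ is determined by $X$, is contained in every $B_T$, and has probability at least $e^{-\Lambda}$. Set $w=1-s+s\,\mathbb 1_B/P(B)$. Then

$$E_P[wq_T]=(1-s)y+s\chi(T)=\psi(T).$$

It remains to bound the imbalance. We have $-\ln w\le s/(1-s)\le4v/\kappa^2$. If $s=2v/\kappa$, then $\Lambda=3/2$ and $\ln w\le s(e^{3/2}-1)\le7v/\kappa$. Otherwise $s\ge3/4$ and $\ln w\le\Lambda\le4v/\kappa$. Both bounds are at most $4v/\kappa^2$. ∎

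### 5.3 Analysis of Rigidity

We prove Theorem 3.4. Under (ii), the outcome rate of group $a$ on a box $S_I\times S_J$ is $r^aE[g(X_J)\mid X_J\in S_J]$. This gives (i).

Now assume (i). For $a\in\{0,1\}$, define the measures

$$\mu_{a0}(S)=\Pr[X\in S,A=a],\qquad\mu_{a1}(S)=r^{-a}\Pr[X\in S,A=a,Y=1].$$

Every box satisfies

$$\mu_{00}(S)\mu_{11}(S)=\mu_{01}(S)\mu_{10}(S),\tag{10}$$

since both sides vanish when a group is absent from $S$.

**Finitely many values** Give feature $i$ a block of variables $z_i$, with one variable for each of its values. Put

$$F_{ab}(z)=\sum_x\mu_{ab}(\{x\})\prod_iz_{i,x_i},\qquad\Phi=F_{00}F_{11}-F_{01}F_{10}.$$

The polynomial $\Phi$ is a quadratic form in each block. By (10), it vanishes whenever every block is the indicator vector of an interval.

A quadratic form that vanishes on all interval indicators is zero. Indeed, the indicators of initial segments form a basis, and their pairwise differences are interval indicators up to sign. Polarization then shows that the associated bilinear form vanishes on this basis. Applying the argument to one block at a time gives $\Phi\equiv0$.

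The polynomials $F_{00}$ and $F_{10}$ are nonzero. Let $\alpha_0=\gcd(F_{00},F_{01})$, and write $F_{0b}=\alpha_0\omega_b$ with $\omega_0,\omega_1$ coprime. From $\omega_0F_{11}=\omega_1F_{10}$ and unique factorization, $\omega_0$ divides $F_{10}$. With $\alpha_1=F_{10}/\omega_0$, we obtain

$$F_{ab}=\alpha_a\omega_b\qquad\text{for all }a,b.$$

Each nonzero $F_{ab}$ is homogeneous of degree one in every block, and its factors are also homogeneous in every block. So each block occurs in exactly one of $\alpha_0$ and $\omega_0$. Let $I$ and $J$ be the corresponding sets of blocks. Comparing degrees, $\alpha_1$ has degree one in exactly the blocks of $I$. Likewise $\omega_1$ is zero or has degree one in exactly the blocks of $J$.

Comparing coefficients and taking absolute values, $\mu_{ab}(\{x\})$ is a nonnegative function of $(a,x_I)$ times a nonnegative function of $(b,x_J)$. Since $\mu_{00}+\mu_{10}$ is a probability measure, this gives

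$$\mu_{ab}(S_I\times S_J)=\Pr[A=a,\ X_I\in S_I]\ \nu_b(S_J),\tag{11}$$

where $\nu_b$ is the marginal of $\mu_{0b}+\mu_{1b}$ on the coordinates $J$.

**Real features** At level $k$, round each feature using the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and the two tails. Boxes of the rounded features are boxes of the original ones. So (11) holds on all level-$k$ boxes for some partition $(I_k,J_k)$.

There are finitely many partitions, so one of them occurs for infinitely many $k$. The grids are nested, so for that partition (11) holds on all dyadic boxes. By uniqueness of measures, it holds for all Borel sets $S_I$ and $S_J$.

With $b=0$, identity (11) says that $(A,X_I)$ is independent of $X_J$. With $b=1$, it gives the outcome formula in (ii) with $g=d\nu_1/d\nu_0$. This derivative exists because $\mu_{a1}\le r^{-a}\mu_{a0}$. ∎
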